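# How many triplet variables must be binary in the single row facility layout problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triplet formulation of the single row facility layout problem with $n$ departments has $n(n-1)(n-2)/2$ betweenness variables. Sanjeevi and Kianfar showed that linear equations can remove only a third of them. We ask how many must be declared binary if every feasible point is to be a layout. Let $f(n)=\lceil 2n(n-1)/5\rceil$ for odd $n$ and $f(n)=\lceil 2n(n-1)/5+n/30\rceil$ for even $n$. For $n\ge5$, we prove that at least $f(n)$ binary triplet variables are needed, whatever valid inequalities are added. For all sufficiently large $n$, exactly $f(n)$ suffice over the triplet polytope, and $f(n)+C$ suffice over Amaral's linear program, where $C$ is an absolute constant. In particular, for large $n$, exactly $f(n)$ non-adaptive yes/no betweenness questions are needed to recover a linear order up to reversal.

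*Keywords:* Single row facility layout problem; Betweenness; Polyhedron; Implied integrality; Cycle decomposition

## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of a set $N=\{1,\dots,n\}$ of departments, a length $l_i$ for each department, and a traffic intensity $c_{ij}$ for each pair. A *layout* is a permutation $\pi$ of $N$, according to which the departments are placed side by side. Writing $z^\pi_{ij}$ for the distance between the centers of $i$ and $j$, one seeks

$$\min_\pi\sum_{i<j}c_{ij}z_{ij}^{\pi}.$$

The problem models the placement of rooms and machines [17,19]. It contains minimum linear arrangement and is therefore NP-hard [12].

Exact approaches include branch and bound [19], dynamic programming [17], semidefinite programming [3], and mixed integer programs with precedence variables [1,14]. Amaral [2] introduced the *triplet formulation*, whose variables record whether one department lies between two others. Caprara et al. [9] used such variables for linear arrangement. Sanjeevi and Kianfar [18] proved that the triplet polytope has dimension $n(n-1)(n-2)/3$ and that most of Amaral's inequalities define facets. Their dimension theorem shows that no further variable can be removed by a linear equation. When the formulation is stated as an integer program, its cubically many variables are all declared binary (see e.g. [16]).

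In this paper, we ask how many triplet variables have to be binary for every feasible point to be a layout. In the terminology of van der Hulst and Walter [20], the other variables should be *implied fixed integer*. Ways of reducing the number of integrality constraints in general integer programs are studied in [4,15,20], and non-adaptive sorting with comparisons of more than two elements is studied in [13]. We are not aware of an earlier treatment of the present question.

A natural guess is one variable for each pair of departments. Indeed, all $\binom n2$ precedence variables are needed to identify a layout, since swapping two neighbors changes only one of them, and $\binom n2-1$ triplet variables always suffice. We show that a fifth of these can be saved asymptotically, and no more. Define

$$f(n)=\begin{cases}\left\lceil \frac25n(n-1)\right\rceil & n\text{ odd},\\[2pt] \left\lceil \frac25n(n-1)+\frac n{30}\right\rceil & n\text{ even}.\end{cases}$$

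We prove that $f(n)$ is a lower bound over every convex relaxation when $n\ge5$. For all sufficiently large $n$, it is attained exactly over the triplet polytope, and up to an additive constant over Amaral's linear program.

The lower bound extends the switching of adjacent departments used in [18]. The upper bound comes from a decomposition of the complete graph, mostly into 5-cycles, through which integrality spreads. The spreading rules rest on Gallai's theory of transitive orientations [11], and they resemble weak saturation [6] and the signal senders of [8]. The decomposition is completed with a theorem of Barber et al. [5], after a balancing step in the spirit of theirs.

Section 2 recalls the formulation and states the question precisely. Section 3 proves the lower bound. Section 4 shows how integrality propagates, Section 5 constructs the decomposition, and Section 6 concludes.

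## 2. Triplet formulation, its relaxation and sets of binary variables

For a layout $\pi$ and distinct $i,j,k\in N$, let $\lambda^\pi_{ijk}=1$ if $k$ lies between $i$ and $j$, and $\lambda^\pi_{ijk}=0$ otherwise. The symbols $\lambda_{ijk}$ and $\lambda_{jik}$ denote the same variable. As in [18], $P^1$ is the set of all vectors $\lambda^\pi$. We call $conv(P^1)$ the *triplet polytope*. The SRFLP objective is affine in $\lambda$, because $z^\pi_{ij}=(l_i+l_j)/2+\sum_kl_k\lambda^\pi_{ijk}$.

Let $Q\supseteq P^1$ be the polytope defined by the following constraints of Amaral [2], for all distinct indices:

$$0\le\lambda_{ijk}\le1,\tag{1}$$

$$\lambda_{ijk}+\lambda_{ikj}+\lambda_{jki}=1,\tag{2}$$

$$\lambda_{ijd}\le\lambda_{ikd}+\lambda_{jkd},\tag{3}$$

$$\lambda_{ijd}+\lambda_{jkd}+\lambda_{ikd}\le2.\tag{4}$$

A set $I$ of variables is *sufficient* for a convex set $Q'\supseteq P^1$ if every point of $Q'$ that is binary on $I$ belongs to $P^1$. It is *identifying* if no two points of $P^1$ agree on $I$. Let $\iota(n)$ be the minimum size of a sufficient set for $Q$, and $\kappa(n)$ the minimum size of an identifying set.

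**Lemma 1.** *A sufficient set for any convex $Q'\supseteq P^1$ is identifying. An identifying set is sufficient for $conv(P^1)$.*

**Proof.** If two points of $P^1$ agree on $I$, their midpoint is binary on $I$ and is not in $P^1$. Conversely, a point of $conv(P^1)$ that is binary on $I$ is a convex combination of points of $P^1$ that all agree with it on $I$. □

We identify graphs on $N$ with their edge sets and write $K_n$ for the complete graph. The variable $\lambda_{ijk}$ *ties* the edges $ki$ and $kj$. The *blocks* of $I$ are the classes of the equivalence relation on $K_n$ generated by the ties in $I$. Each block is a connected graph. Conversely, any decomposition of $K_n$ into $\beta$ connected graphs is the set of blocks of some $I$ with $|I|=\binom n2-\beta$: take a spanning tree of the line graph of each.

A *chord* of a block is a pair of its vertices that is not one of its edges. A *pentagon* is a 5-cycle. A *net* is a triangle with one pendant edge at each corner. We use the following fact from [11]: the complement of a net, or of a cycle of length at least five, has no transitive orientation.

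## 3. Lower bound on the number of binary variables

Let $D(\pi,\sigma)$ be the graph of pairs ordered differently by the layouts $\pi$ and $\sigma$. Graphs of this form are called *permutation graphs*. Observe that

$$\lambda^\pi_{ijk}=\lambda^\sigma_{ijk}\iff D(\pi,\sigma)\text{ contains both or neither of }ki,\ kj.\tag{5}$$

So $\lambda^\pi$ and $\lambda^\sigma$ agree on $I$ if and only if $D(\pi,\sigma)$ is a union of blocks. They are equal if and only if $D(\pi,\sigma)$ is empty or complete.

**Lemma 2.** *If $I$ is identifying, then every block other than $K_n$ is a pentagon or has at least six edges.*

**Proof.** Adding isolated vertices preserves permutation graphs. Hence, by (5), a block other than $K_n$ is not a permutation graph. It remains to check that every connected graph with at most five edges, except the pentagon, is a permutation graph.

Duplicating a vertex, with or without an edge to the copy, preserves permutation graphs. So we may assume that the graph has no twins. Apart from a single vertex and the pentagon, the possibilities are the paths with three, four and five edges, the spider with legs of lengths $1,2,2$, and the triangle with pendant edges at two corners. These are the inversion graphs of $2413$, $24153$, $241635$, $251364$ and $25314$, respectively. □

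**Theorem 3.** *For $n\ge5$, we have $\iota(n)\ge\kappa(n)\ge f(n)$.*

**Proof.** The first inequality follows from Lemma 1. Let $I$ be identifying, with $\beta$ blocks, so that $|I|\ge\binom n2-\beta$. By Lemma 2, $5\beta\le\binom n2$, which settles the case of odd $n$.

If $n$ is even, every vertex has odd degree in some block. A block with $e$ edges has at most $6(e-5)$ vertices of odd degree. This is clear for a pentagon. For $e=6$ the number is even and at most seven, and for $e\ge7$ it is at most $e+1\le6(e-5)$. Summing over the blocks gives $n\le6\left(\binom n2-5\beta\right)$. Therefore $|I|\ge\frac45\binom n2+\frac n{30}$. □

## 4. Propagation of integrality through blocks

Fix $I$, and let $A\subseteq N$. A graph $K$ is *closed on $A$* if the following hold:

- **(C1)** $K$ has a transitive orientation.
- **(C2)** If $\lambda_{ijk}\in I$ and $ki\in K$, then $kj\in K$, provided that $k\in A$ or that $k$ and $j$ have a common neighbor in $K$.

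For example, if $\lambda^\pi$ and $\lambda^\sigma$ agree on $I$, then by (5) the pairs ordered alike by $\pi$ and $\sigma$ form a graph that is closed on $N$. The next lemma extracts a closed graph from a point of $Q$.

**Lemma 4.** *Let $o\in N_0\subseteq N$ and $|N_0|\ge3$. There is a set $I_0$ of $\binom{|N_0|}2-1$ variables with the following property. For every $I$ and every $\lambda\in Q$ that is binary on $I\cup I_0$, there is a graph $K$ such that:*

*(i) $K$ contains all pairs in $N_0$;*

*(ii) $K$ is closed on the set of neighbors of $o$ in $K$;*

*(iii) if $K=K_n$, then $\lambda\in P^1$.*

**Proof.** Fix $w_0\in N_0\setminus\{o\}$. Let $I_0$ consist of $\lambda_{w_0vo}$ for $v\in N_0\setminus\{o,w_0\}$, and $\lambda_{oji}$ for $i<j$ in $N_0\setminus\{o\}$. Put $y_k(i,j)=1-2\lambda_{ijk}\in[-1,1]$ and $y_k(i,i)=1$. From (2)–(4),

$$y_k(i,j)+y_j(i,k)+y_i(j,k)=1,\tag{6}$$

$$y_k(i,h)=y_k(i,j)\,y_k(j,h)\quad\text{whenever }y_k(i,j)=\pm1.\tag{7}$$

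If one term in (6) is $-1$, the other two are $1$. If two terms are $\pm1$, then so is the third, and the product of all three is $-1$.

Call a graph $K$ *settled* if its edges have signs $\tau_{ij}=-\tau_{ji}\in\{\pm1\}$ with

$$y_k(i,j)=\tau_{ki}\tau_{kj}\quad\text{for all }ki,kj\in K.\tag{8}$$

By (7), when an edge is added it suffices to check (8) against one old edge at each end. The star joining $o$ to $N_0\setminus\{o\}$ is settled, with $\tau_{ov}=y_o(w_0,v)$. Let $K$ be maximal among the settled graphs that contain this star and in which every non-isolated vertex is within distance two of $o$. We claim:

$(*)$ *If distinct $i,j$ have a common neighbor $h$ in $K$, and $y_i(g,j)=\pm1$ for some $ig\in K$, then $ij\in K$.*

Otherwise put $\tau_{ij}=\tau_{ig}y_i(g,j)$. Then (8) holds at $i$, and

$$y_j(h,i)=-y_h(i,j)\,y_i(h,j)=-\tau_{hi}\tau_{hj}\tau_{ih}\tau_{ij}=\tau_{jh}\tau_{ji}.$$

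So (8) also holds at $j$, contrary to maximality.

Taking $h=g=o$ in $(*)$ gives (i). Next, orient $i\to j$ when $\tau_{ij}=1$. If $i\to h\to j$, then $y_h(i,j)=-1$, so $y_i(h,j)=1$. By $(*)$ and (8), $ij\in K$ and $\tau_{ij}=\tau_{ih}=1$. This proves (C1). If $K=K_n$, the orientation is a layout $\pi$, and (8) says that $\lambda=\lambda^\pi$. This proves (iii).

For (C2), let $\lambda_{ijk}\in I$ and $ki\in K$, and suppose that $kj\notin K$. By $(*)$, $k$ and $j$ have no common neighbor. So it remains to rule out $ok\in K$. In that case $j\ne o$ and $oj\notin K$, and (7) gives $y_k(o,j)=\pm1$. Setting $\tau_{kj}=\tau_{ko}y_k(o,j)$ satisfies (8) at $k$. If $j$ is isolated, we can add $kj$, a contradiction.

Otherwise there is a $w\ne k$ with $ow,wj\in K$. If $y_k(o,j)=-1$ or $y_w(o,j)=-1$, then $y_o(k,j)=1$ or $y_o(w,j)=1$, and $(*)$ gives $oj\in K$, which is false. So both values are $1$, whence $\tau_{kj}=\tau_{ko}$ and $\tau_{wj}=\tau_{wo}$. By (6) and (7),

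$$y_j(k,w)=1-y_k(j,w)-y_w(j,k)=1-y_k(o,w)-y_w(o,k)=y_o(k,w)=\tau_{jk}\tau_{jw}.$$

Again $kj$ can be added, a contradiction. □

**Corollary 5.** *For $n\ge3$, we have $\iota(n)\le\binom n2-1$.*

**Proof.** Take $N_0=N$ in Lemma 4. □

The Petersen graph has edges $a_ja_{j+1}$, $a_jb_j$ and $b_jb_{j+2}$ for $j\in\mathbb Z_5$, and its girth is five. It decomposes into the five paths $a_{j+1}a_jb_jb_{j+2}$, and each vertex is an end of exactly one of them. Place this graph on a set $W$ and join a vertex $v\notin W$ to all of $W$. The result decomposes into five pentagons, each consisting of $v$ and one path. We call them a *fan* with *apex* $v$ and *base* $W$. The 30 non-edges of the Petersen graph are the *inputs* of the fan.

**Lemma 6.** *Let $K$ be closed on $A$.*

*(i) If a block is a pentagon and all its chords are in $K$, then the block is contained in $K$. If $A=N$, the same holds for nets and longer cycles.*

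*(ii) If the pentagons of a fan are blocks, its base is contained in $A$, and its inputs are in $K$, then the fan is contained in $K$.*

**Proof.** (i) By (C1), $K$ cannot induce exactly the complement of the block on its vertex set. So $K$ contains an edge of the block, and (C2) gives the others. In a pentagon the proviso of (C2) holds because the two ends of each edge are joined by chords to the opposite vertex.

(ii) Consider a pentagon $(v,a,b,c,d)$ of the fan. The pairs $ac$, $bd$ and $ad$ are inputs, since the girth is five. If one edge of the pentagon is in $K$, all are. Indeed, (C2) applies at $a,b,c,d\in A$, and it applies at $v$ because $ad\in K$.

Suppose that $m\ge1$ of the five pentagons are disjoint from $K$, and let $F$ be the union of their paths. If $(v,a,b,c,d)$ is one of them, then by (i) one of $vb,vc$ is not in $K$. So $b$ or $c$ is an end of a path in $F$. Thus $F$ has $3m$ edges on at most $2m+m$ vertices, and it contains a cycle. A shortest one is induced and has length at least five. But $F$ is the complement of $K$ on $W$, which contradicts (C1). □

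We next need many pentagons that have few chords altogether.

**Lemma 7.** *Let $U_i$, $i\in\mathbb Z_5$, be disjoint copies of $\mathbb Z_q^2$. For each $\alpha\in\mathbb Z_q^5$ with coordinate sum zero, form the pentagon with vertices $v_i=(\alpha_{2i},\alpha_{2i+1})\in U_i$. These $q^4$ pentagons decompose the union of the complete bipartite graphs between $U_i$ and $U_{i+1}$. Their chords form a $q$-regular bipartite graph between $U_i$ and $U_{i+2}$, for each $i$.*

**Proof.** The vertices $v_i,v_{i+1}$ specify four coordinates of $\alpha$, and these determine the fifth. The only restriction on the pair $v_i,v_{i+2}$ is that the first entry of $v_i$ equals the second entry of $v_{i+2}$. □

Combining Lemmas 6 and 7 gives a configuration that reproduces itself and forces one additional edge.

**Lemma 8.** *There are a constant $t$ and a graph $X$ on $t$ vertices with the following property. Let $S,S'$ be disjoint $t$-sets carrying copies $X_S,X_{S'}$ of $X$, and let $e$ be a pair disjoint from $S\cup S'$. Then there is a family of edge-disjoint pentagons such that:*

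*(i) the family covers $X_{S'}$ and $e$;*

*(ii) each of its other edges lies inside $S$ and is not in $X_S$, or joins $S$ to $S'\cup e$;*

*(iii) if these pentagons are blocks, $K$ is closed on $A\supseteq S$, and $X_S\subseteq K$, then they are all contained in $K$.*

*The pair $e$ may be omitted.*

**Proof.** We first force a single edge $uv$. Take a pentagon $(u,a,b,c,v)$, whose chords are $ub,uc,va,vb,ac$. Cover each of the first four chords by its own fan. The apex is $u$ or $v$, and the base consists of the other end of the chord and nine new vertices. These 21 pentagons are edge-disjoint.

Let $J$ consist of $ac$ and the inputs of the four fans. It has 39 vertices, which do not include $u$ or $v$. It has 121 edges and maximum degree 12, and it shares no edge with the 21 pentagons. By Lemma 6, if $J\subseteq K$ and the vertices of $J$ are in $A$, then all 21 pentagons are in $K$.

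Now fix the prime $p=2503$. Extend each edge of $J$ to a pentagon using three new vertices. Replace every vertex of the resulting graph by a copy of $\mathbb Z_p^2$, obtaining a set $S$ of $t=402p^2$ vertices. Apply Lemma 7 to each of the 121 pentagons, put the resulting pentagons into the family, and let $X=X_S$ be the graph of their chords. Then $X$ is edge-disjoint from these pentagons, has $605p^3$ edges, and has maximum degree at most $24p$. If $X_S\subseteq K$, all these pentagons are in $K$ by Lemma 6(i).

Number the vertices of $J$ from 0 to 38. For $\xi,\eta\in\mathbb Z_p^2$, choosing $\xi+i\eta$ in the $i$th copy of $\mathbb Z_p^2$ gives a copy of $J$ whose edges are covered by these pentagons. There are $p^4$ such copies. Any two share at most one vertex, and each meets at most $39p^2$ of them.

Assign distinct copies of $J$ to the edges of $X_{S'}$ and to $e$, so that adjacent edges receive vertex-disjoint copies. This can be done greedily, since at each step at most $48p\cdot39p^2+605p^3<p^4$ copies are excluded. Finally, add the 21 pentagons for each edge and its copy of $J$. The choice of copies makes all the pentagons edge-disjoint, and (i)–(iii) follow. □

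We call a set $S$ used in this way a *cell*, and $e$ its *target*.

## 5. Construction of an optimal set of binary variables

We use the following consequence of [5, Theorem 1.2(i)], which relies on [7]. For all large $s$, a tripartite graph with three classes of size $s$ decomposes into triangles if every vertex has the same number of neighbors, at least $0.97s$, in each of the other two classes.

Given disjoint sets $V_i$, $i\in\mathbb Z_5$, let $G$ consist of all edges between $V_i$ and $V_{i+1}$, directed from $V_i$ to $V_{i+1}$. A pentagon of $G$ with one vertex in each $V_i$ is *transversal*.

**Lemma 9.** *Suppose that each $|V_i|$ is $s$ or $s+1$. Let $G'$ be obtained from $G$ by deleting a graph of maximum degree $O(s^{0.9})$, and suppose that indegree equals outdegree at every vertex of $G'$. If $s$ is large, then $G'$ decomposes into transversal pentagons.*

**Proof.** Mark one vertex in each part of size $s+1$. For each marked $w$ in turn, pair its remaining out-neighbors with its remaining in-neighbors. For each pair $(a,d)$, remove a transversal pentagon $(w,a,b,c,d)$, where $b,c$ are unmarked and have each been chosen fewer than $\sqrt s$ times. Only $O(s^{0.9})$ vertices are excluded at any choice. Then discard the marked vertices.

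Next remove $\lceil s^{1.85}\rceil$ further transversal pentagons greedily, using each vertex at most $\lceil s^{0.9}\rceil$ times. Every vertex $v$ now has indegree and outdegree $s-\delta(v)$, where $\Delta=\max_v\delta(v)=O(s^{0.9})$. The sum of $\delta$ is the same over every part, and it exceeds $2\Delta^2$.

There is a simple bipartite graph on $V_0,V_2$ with degrees $\delta$. To see this, start with a multigraph having these degrees. If $xy$ is a repeated edge, the bound on the sum gives an edge $x'y'$ for which $xy'$ and $x'y$ are both absent. Replace $xy,x'y'$ by $xy',x'y$, and repeat. The bipartite complement of the final graph has degrees $s-\delta$. Add it as a graph of auxiliary edges, and do the same between $V_0$ and $V_3$.

The tripartite graphs on $(V_0,V_1,V_2)$, $(V_0,V_2,V_3)$ and $(V_0,V_3,V_4)$ now decompose into triangles. Gluing these triangles along the auxiliary edges gives the required pentagons. □

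**Theorem 10.** *There is an absolute constant $C$ such that, for all sufficiently large $n$,*

$$\kappa(n)=f(n)\qquad\text{and}\qquad f(n)\le\iota(n)\le f(n)+C.$$

**Proof.** By Theorem 3, only the upper bounds remain. We construct a decomposition of $K_n$ in five steps and then verify that it works. All implied constants are absolute. Fix $o\in N$ and put $N'=N\setminus\{o\}$.

*Step 1: initial blocks.* If $n$ is odd, put $z=\nu=0$. If $n$ is even, put $\nu=\lceil n/6\rceil$ and $z=6\nu-n+1\in\{1,3,5\}$. Choose $Z\subseteq N'$ of size $z$, and name the other vertices of $N'$ as $u_1,u'_1,\dots,u_h,u'_h$. Take two fans with apex $o$ and bases $\{u_1,\dots,u_{10}\}$ and $\{u'_1,\dots,u'_{10}\}$, together with the pentagons

$$B_j=(o,u_j,u_{j-1},u'_{j-2},u'_j),\qquad 11\le j\le h.$$

The chords of $B_j$ are $ou_{j-1}$, $ou'_{j-2}$, $u_ju'_{j-2}$, $u_ju'_j$ and $u_{j-1}u'_j$.

If $n$ is even, partition $N'$ into $z$ sets of size five, each containing one vertex of $Z$, and $\nu-z$ sets of size six. We require the subscripts within each set to differ pairwise by at least ten. To achieve this, choose the 5-sets greedily, list the remaining vertices by subscript, and group their positions modulo $\nu-z$. Put a net on each 6-set. Put a net on each 5-set together with $o$, making $o$ a pendant vertex adjacent to the vertex of $Z$.

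For either parity, let $\rho\in\{0,\dots,4\}$ be congruent to $\binom n2-\nu$ modulo 5. Add one cycle of length $5+\rho$ in $N'\setminus Z$, on vertices that belong to different nets (if there are nets) and whose subscripts differ pairwise by at least ten.

These blocks are edge-disjoint and cover all edges at $o$. The uncovered graph has even degrees, and its number of edges is divisible by five. All later blocks will be pentagons, so the final number of blocks will be

$$\beta=\left\lfloor\tfrac15\left(\tbinom n2-\nu\right)\right\rfloor=\tbinom n2-f(n).\tag{9}$$

Let $T$ consist of the inputs of the two fans and the chords, not incident with $o$, of the other initial blocks. No edge of $T$ is covered yet, $T$ has bounded degree, and $|T|\le4n$. List its edges as $e_1,\dots,e_g$, beginning with the three from $B_{11}$, then the three from $B_{12}$, and so on.

*Step 2: clusters.* Choose $m=5^\gamma$ with $n^{0.2}\le m<5n^{0.2}$. Partition $N'$ into *clusters* $C_x$, $x\in\mathbb Z_5^\gamma$, and let $V_i$ be the union of the clusters with $x_1=i$. Arrange that the cluster sizes differ by at most one, and likewise the sizes of the $V_i$. Define $G$ from these five parts.

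Let $q=\Theta(n^{0.4})$ be the least integer with $q(q-1)\ge\max_x|C_x|$. Label each cluster injectively by pairs $(a,b)\in\mathbb Z_q^2$. We use no label with $a=b$, and we use every label with $b-a\notin\{0,1,2\}$. This is possible because $|C_x|\ge(q-1)(q-2)$.

Let $R$ join two vertices of different clusters whenever their labels have a symbol in common. Its maximum degree is $O(mq)=O(n^{0.6})$.

*Step 3: a ring of cells.* We choose $t$-sets $S_1,\dots,S_r\subseteq N'$, each carrying a copy $X_i$ of $X$. We then apply Lemma 8 to each $(S_i,S_{i+1},e_i)$, where $S_{r+1}=S_1$. Some cells, including $S_r$, have no target $e_i$.

When $S_i$ is chosen, it *reserves* the pairs inside $S_i$ and the pairs joining $S_i$ to $S_{i-1}\cup e_i$. The last cell also reserves the pairs joining it to $S_1$. Let $\Gamma$ be the graph on $N'$ formed by the initial blocks, $T$, the pairs reserved so far and, once $S_g$ has been chosen, $R$. A choice of $S_i$ is *admissible* if it reserves no edge of $\Gamma$ and is disjoint from $S_1,S_{i-1},e_{i-1},e_i,e_{i+1}$. Here objects that do not exist, and $S_1$ when $i=1$, are ignored. Admissible choices give disjoint sets of reserved pairs.

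The first $g$ cells have targets $e_1,\dots,e_g$. For a constant $j_0\ge10$, we choose

$$S_i\subseteq\{u_j,u'_j:\ j\le\min(h,\max(j_0,i/3))\}\qquad(i\le g),\tag{10}$$

using each vertex at most $10t$ times. The set in (10) has at least $\max(2j_0,i/5)$ vertices. At most $i/10$ of them have reached the limit, so at least $j_0$ are available. Meanwhile the maximum degree of $\Gamma$ is bounded in terms of $t$ alone. Hence admissible choices exist if $j_0$ is a large enough constant.

Each later cell lies inside one cluster, its *host*. First come $\lceil n^{1.1}\rceil$ cells without targets, all in one host. Once $S_{g+1}$ is chosen, the pentagons of the first $g$ cells are determined. We then provide one cell for each edge $uv\in R$ that is not in $X_1$ and is not covered by those pentagons or by an initial block.

If $u\in C_x\subseteq V_i$ and $v\in V_j$, the host for the target $uv$ is:

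- $C_x$, if $j-i=\pm1$;
- the cluster obtained by increasing $x_1$ by one, if $j-i\in\{0,2\}$;
- the cluster obtained by decreasing $x_1$ by one, if $j-i=-2$.

Thus every pair joining this cell to its target lies in $G$ or inside a cluster. These cells are listed host by host. A last cell without a target follows, in the same host as its predecessor.

Each cluster hosts $O(n^{1.4})$ cells. Use each vertex in at most $\lceil n^{0.7}\rceil$ of them. Then only $O(n^{0.7})$ vertices of a cluster reach the limit, and $\Gamma$ has maximum degree $O(n^{0.7})$. Clusters have size $\Theta(n^{0.8})$. So at each choice, all but a fraction $o(1)$ of the $t$-subsets of the host are admissible and respect the limit.

We use this freedom in the $\lceil n^{1.1}\rceil$ cells without targets to ensure the following:

$(**)$ *For any two layouts, some cell is ordered by them identically or oppositely.*

By the Erdős–Szekeres theorem [10], for any two layouts, every set of $t^2$ vertices contains such a $t$-set. By averaging, at least a fraction $\mu=1/\binom{t^2}{t}$ of the $t$-subsets of the host serve this pair of layouts. Hence some permitted choice serves at least a fraction $\mu/2$ of the pairs not yet served. Since $(n!)^2(1-\mu/2)^{n^{1.1}}<1$ for large $n$, we obtain $(**)$.

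The pentagons of the ring are edge-disjoint from one another and from the initial blocks. All edges of $T$, $R$ and the $X_i$ are now covered. Every covered pair in $N'$ lies in $R$, in $G$, inside a cluster, or in a graph $T_0$ of bounded degree. Here $T_0$ consists of the initial blocks restricted to $N'$, the graph $T$, the pairs reserved by $S_1,\dots,S_g$, and the pairs joining consecutive cells that do not have a common host.

*Step 4: bulk pentagons.* The pentagons $(x,x+\eta,\dots,x+4\eta)$, $\eta\ne0$, decompose the complete graph on $\mathbb Z_5^\gamma$. Those with $\eta_1=\pm1$ correspond to $G$. Apply Lemma 7 to the five clusters of each of the others. Keep a resulting pentagon if its five symbols $\alpha_i$ are distinct, all its labels are in use, and it has no edge in $T_0$.

We call the retained pentagons *bulk pentagons*. Their chords are in $R$. Their edges are not in $R$, because the symbols are distinct. Hence their edges were previously uncovered.

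Fix a vertex and one such quintuple of clusters containing it. By symmetry, let the vertex be $v_0$. It lies in $q^2$ of the pentagons of Lemma 7, and among these any two of $\alpha_2,\alpha_3,\alpha_4$ are independent and uniform. So only $O(q)$ of them have a repeated symbol or an unused label. Moreover, every edge has an end among $v_0,v_2,v_3$, and each of these takes at most $q$ values. So only $O(q)$ of them meet $T_0$.

Consequently, the pairs of $N'$ that lie neither in $G$ nor in a bulk pentagon form a graph of maximum degree $O(mq+q^2)=O(n^{0.8})$. In particular, each $V_i$ contains $\Omega(n^2)$ bulk pentagons, namely those with $\eta_1=0$.

*Step 5: completion.* Call a pair of $N'$ *fresh* if it is an uncovered edge of $G$ or an edge of a bulk pentagon, and it has not been an edge or chord of a pentagon added in this step. Initially the non-fresh pairs form a graph of maximum degree $O(n^{0.8})$. Let $E_i$ be the current number of uncovered edges between $V_i$ and $V_{i+1}$. Let $\mathrm{ex}(v)$ be the outdegree minus the indegree of $v$ in the uncovered part of $G$. We use two operations.

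A *detour* covers an uncovered edge $uv\notin G$ by a pentagon $(u,a,b,c,v)$. Here $u,a,b,c,v$ is a path of $G$, ignoring directions, and the nine pairs other than $uv$ are fresh. Four steps of $\pm1$ can sum to $0$ or $\pm2$, so suitable parts for $a,b,c$ exist. Each chord that lies in $G$ is also covered, by a transversal pentagon with three new vertices whose other nine pairs are fresh. Thus every chord of a pentagon of the detour is an edge of a bulk pentagon or of one of these transversal pentagons.

An *exchange* removes five bulk pentagons with fresh edges, one in each part, and covers their 25 edges by detours. Traverse each removed pentagon cyclically. For an edge of $V_i$ traversed from $u$ to $v$, take $a\in V_{i+1}$, $b\in V_i$ and $c\in V_{i-1}$. The path uses two edges entering $a$ and two edges leaving $c$. We call $a$ a *sink* and $c$ a *source*. An exchange changes $\mathrm{ex}$ only at sinks and sources, and it decreases all the $E_i$ equally.

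We proceed in three rounds.

(a) Cover the $O(n^{1.8})$ uncovered edges outside $G$ by detours.

(b) All uncovered edges now lie in $G$. Since degrees are even, the $E_i$ have the same parity. Their sum is divisible by five, so their mean $\bar E$ is an integer of that parity too. Modify an exchange by taking $c\in V_{i+1}$ in one detour of an edge of $V_i$. This decreases $E_i-\bar E$ by two and increases $E_{i-1}-\bar E$ by two. The $E_i$ differ by $O(n^{1.8})$, so $O(n^{1.8})$ modified exchanges make them equal.

(c) Now $\mathrm{ex}$ is even and sums to zero over each part, and $\sum_v|\mathrm{ex}(v)|=O(n^{1.8})$. While $\mathrm{ex}$ is not identically zero, take $w,w'$ in one part with $\mathrm{ex}(w)>0>\mathrm{ex}(w')$. An exchange has five sinks and five sources in each part. Make $w$ a source and $w'$ a sink, and identify the other sinks and sources in pairs within each part. Two of the 25 detours still share at most one vertex, so they remain edge-disjoint. The exchange decreases $\mathrm{ex}(w)$ by two, increases $\mathrm{ex}(w')$ by two, and changes no other value of $\mathrm{ex}$.

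We check that these $O(n^{1.8})$ operations can be carried out. Each involves a bounded number of vertices. Apart from $u,v$ in (a) and $w,w'$ in (c), the vertices are chosen freely, and we choose each vertex freely at most $\lceil n^{0.9}\rceil$ times. Then $|\mathrm{ex}|=O(n^{0.9})$ at the start of (c), so each vertex takes part in $O(n^{0.9})$ operations in all. The non-fresh graph therefore has maximum degree $O(n^{0.9})$ throughout.

Within an operation, choose the bulk pentagons one at a time and then the remaining vertices. Exclude vertices that have reached the limit, are already in the operation, or are joined to one of its vertices by a non-fresh pair. This excludes $O(n^{0.9})$ vertices, which meet $O(n^{1.9})$ bulk pentagons. Only $O(n^{1.8})$ bulk pentagons have been removed or have a non-fresh edge. So a choice is always available. A bulk pentagon that has supplied a chord is never removed afterwards, because that edge is no longer fresh.

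After (c), Lemma 9 decomposes the uncovered graph into transversal pentagons. Their chords lie outside $G$, and so belong to earlier blocks. This completes the decomposition. By (9), it is the set of blocks of some $I$ with $|I|=f(n)$.

*Verification.* We first show:

$(***)$ *If $K$ is closed on $N$ and contains some $X_i$, then $K=K_n$.*

Applying Lemma 8 around the ring puts all pentagons of Step 3 in $K$, and hence $T\subseteq K$. Lemma 6 then gives the two initial fans, followed by $B_{11},\dots,B_h$ in order, and then the nets and the cycle of length $5+\rho$. So $R\subseteq K$. Lemma 6(i) now gives, in turn, the bulk pentagons that were not removed, the transversal pentagons of the detours, the other pentagons of the detours, and the pentagons from Lemma 9. This proves $(***)$.

Suppose that $\lambda^\pi$ and $\lambda^\sigma$ agree on $I$. Reversing $\sigma$ does not change $\lambda^\sigma$. So by $(**)$ we may assume that $\pi$ and $\sigma$ order some cell identically. The graph of pairs that they order alike is closed on $N$ and contains some $X_i$. By $(***)$, $\pi=\sigma$. Hence $\kappa(n)\le f(n)$.

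Finally, apply Lemma 4 with $N_0=\{o\}\cup Z\cup\{u_j,u'_j:j\le j_0\}$. Then $|I_0|\le C:=\binom{2j_0+6}2$. Let $\lambda\in Q$ be binary on $I\cup I_0$, let $K$ be the graph given by the lemma, and let $A$ be the set of neighbors of $o$ in $K$. By (10), $S_1\subseteq N_0$, so $X_1\subseteq K$.

Suppose that $j_0<j\le h$ and that $u_a,u'_a\in A$ for all $a<j$. By (10), the first $3(j-10)$ cells lie in $A$. Repeated use of Lemma 8 puts their targets in $K$. All five chords of $B_j$ are then in $K$, so $B_j\subseteq K$ and $u_j,u'_j\in A$.

By induction, $A=N'$. Since $K$ now contains every edge at $o$, it is closed on $N$. By $(***)$, $K=K_n$, and Lemma 4(iii) gives $\lambda\in P^1$. Hence $\iota(n)\le f(n)+C$. □

**Corollary 11.** *Let $n$ be sufficiently large, and let $Q'$ be convex with $P^1\subseteq Q'\subseteq Q$. The minimum size of a sufficient set for $Q'$ lies between $f(n)$ and $f(n)+C$. It equals $f(n)$ for $Q'=conv(P^1)$.*

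**Proof.** Combine Lemma 1 and Theorem 10, noting that a sufficient set for $Q$ is also sufficient for $Q'$. □

The numbers $\kappa(n)$ and $\iota(n)$ can differ. For $n=5$, two complementary pentagons give $\kappa(5)=8$, and by Lemma 2 every identifying set of size eight has these blocks. Set $\lambda_{ijk}=0$ when $ki,kj$ belong to the same pentagon, and $\lambda_{ijk}=1/2$ otherwise. This fractional point satisfies (1)–(4) and vanishes on the eight variables. With Corollary 5, this gives $\iota(5)=9$.

## 6. Conclusions

For large $n$, we determined the minimum number of triplet variables that identify a layout up to reversal. We also showed that Amaral's constraints (1)–(4) need only a bounded number of additional binary variables. Thus adding the facets of [18], or even all facets of the triplet polytope, saves at most a constant number of integrality constraints.

Our lower bound concerns the triplet variables themselves and the requirement that every feasible point be a layout. It does not cover formulations with other integer variables, or the weaker requirement that the feasible points have the correct convex hull. The constant $C$ and the threshold on $n$ given by our proof are far too large for computational use. It remains open whether $\iota(n)=\kappa(n)$ for all large $n$, and how close to $f(n)$ one can come for instances of practical size.

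## References

[1] A.R.S. Amaral, On the exact solution of a facility layout problem, European Journal of Operational Research 173 (2006) 508–518.

[2] A.R.S. Amaral, A new lower bound for the single row facility layout problem, Discrete Applied Mathematics 157 (2009) 183–190.

[3] M.F. Anjos, A. Vannelli, Computing globally optimal solutions for single-row layout problems using semidefinite programming and cutting planes, INFORMS Journal on Computing 20 (2008) 611–617.

[4] J. Bader, R. Hildebrand, R. Weismantel, R. Zenklusen, Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix, Mathematical Programming 169 (2018) 565–584.

[5] B. Barber, D. Kühn, A. Lo, D. Osthus, A. Taylor, Clique decompositions of multipartite graphs and completion of Latin squares, Journal of Combinatorial Theory, Series A 151 (2017) 146–201. arXiv:1603.01043.

[6] B. Bollobás, Weakly $k$-saturated graphs, in: Beiträge zur Graphentheorie, Teubner, Leipzig, 1968, pp. 25–31.

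[7] F.C. Bowditch, P.J. Dukes, Fractional triangle decompositions of dense 3-partite graphs, Journal of Combinatorics 10 (2019) 255–282.

[8] S.A. Burr, P. Erdős, L. Lovász, On graphs of Ramsey type, Ars Combinatoria 1 (1976) 167–190.

[9] A. Caprara, M. Oswald, G. Reinelt, R. Schwarz, E. Traversi, Optimal linear arrangements using betweenness variables, Mathematical Programming Computation 3 (2011) 261–280.

[10] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[11] T. Gallai, Transitiv orientierbare Graphen, Acta Mathematica Academiae Scientiarum Hungaricae 18 (1967) 25–66.

[12] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.

[13] R.A.B. Johnson, G. Mészáros, Sorting using non-binary comparisons, preprint, 2015.

[14] R.F. Love, J.Y. Wong, On solving a one-dimensional space allocation problem with integer programming, INFOR 14 (1976) 139–143.

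[15] J. Paat, M. Schlöter, R. Weismantel, The integrality number of an integer program, Mathematical Programming 192 (2022) 271–291.

[16] T. Pammer, M. Sinnl, A matheuristic for solving the single row facility layout problem, 2025. arXiv:2506.09793.

[17] J.C. Picard, M. Queyranne, On the one-dimensional space allocation problem, Operations Research 29 (1981) 371–391.

[18] S. Sanjeevi, K. Kianfar, A polyhedral study of triplet formulation for single row facility layout problem, Discrete Applied Mathematics 158 (2010) 1861–1867.

[19] D.M. Simmons, One-dimensional space allocation: an ordering algorithm, Operations Research 17 (1969) 812–826.

[20] R. van der Hulst, M. Walter, Implied integrality in mixed-integer optimization, 2025. arXiv:2504.07209.
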